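# A variable metric proximal dyadic recursive gradient algorithm with arbitrary metric updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed metric, variance reduced methods gain one digit of accuracy on a strongly convex sum of $n$ convex functions with $O(n+\kappa)$ component gradients. When the metric may change at every step and only its eigenvalues are bounded, the best available bound is $O(n+\sqrt n\,\kappa)$. We show that this loss is real for SARAH and SVRG, and we remove it up to one logarithm. The proposed algorithm, VM-mDRG, needs $O(n+\kappa\log n)$ component gradients per digit on composite problems with quadratic growth, for every rule that generates bounded metrics. Its analysis rests on an inequality valid along any adaptively chosen path. The inequality implies that the gradients along $m$ descent steps can be estimated to constant relative accuracy with $O(\log m)$ samples per step. We also prove that no estimator can do this with $o(\log m)$ samples per step.

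## I. Introduction

This paper concerns the composite problem
$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1}$$
in which every $f_i$ is smooth and convex and $R$ is convex but possibly nonsmooth. Regularized empirical risk minimization is the standard example. For $A\succ0$, write $\|z\|_A^2=z^TAz$ and $\mathrm{prox}_R^A(w)=\arg\min_y\{\frac12\|y-w\|_A^2+R(y)\}$. A variable metric proximal stochastic gradient method takes the steps
$$w_{t+1}=\mathrm{prox}_R^{U_t^{-1}}(w_t-U_tv_t),\tag{2}$$
where $U_t\succ0$ is the metric and $v_t$ estimates $\nabla F(w_t)$.

For a constant scalar metric and condition number $\kappa$, the estimators SVRG [2], [3] and SARAH [4] lead to the complexity $O((n+\kappa)\log(1/\varepsilon))$. A fixed preconditioner amounts to a change of variables, see [5]. Yu, Liu, Dai and Sun [1] combined SARAH with a diagonal Barzilai-Borwein metric inspired by [6]. Their method, VM-mSRGBB, changes the metric only when a full gradient is computed.

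Many preconditioners, however, are updated inside the inner loop, and the guarantees then deteriorate. The analyses of the stochastic quasi-Newton methods in [7], [8] give a term $\kappa^2$. For Hessian-based diagonal scaling, Sadiev et al. [9] obtained $n^{2/3}\kappa$ with an SVRG estimator and $\sqrt n\,\kappa$ with a SARAH estimator. The bound for finding an $\varepsilon$-stationary point is likewise of order $\sqrt n/\varepsilon^2$ [9], [10]. The bounds of [9], [10] also hold for nonconvex components, so they gain nothing from convexity. Sharper bounds have been reported for particular update rules [11], [12]. We know of none that improves on $n+\sqrt n\,\kappa$ using only bounds on the eigenvalues of $U_t$.

Does a freely changing metric really cancel the benefit of convexity? We show that the answer depends on the estimator. Suppose that all metrics have their eigenvalues in an interval $[\alpha,\chi\alpha]$, with $\chi$ fixed.

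1. We give an estimator that uses $O(b\log m)$ samples per step and satisfies, along **every** adaptively chosen path with subgradients $p_t\in\partial P(w_t)$,
$$\sum_t\mathbb E\|v_t-\nabla F(w_t)\|^2\le\frac{110L_\Omega}{b}\,\mathbb E\Big[\Big(\sum_t\|p_t\|^2\Big)^{1/2}\Big(\sum_t\|w_{t+1}-w_t\|^2\Big)^{1/2}\Big].$$
Here $L_\Omega$ is the smoothness constant of the sampled components. The factor on the right does not depend on $n$, $d$ or the path length $m$ (Theorem 1).
2. With this estimator, (2) has complexity $O((n+\kappa\log n)\log(1/\varepsilon))$ under quadratic growth. For convex problems it finds an $\varepsilon$-stationary point with $O(n+\varepsilon^{-2}\log n)$ component gradients (Theorems 3 and 4).
3. With SARAH or SVRG, every constant choice of parameters costs $\Omega(n+\sqrt n\,\kappa)$ in the worst case, however close $\chi>1$ is to one (Theorem 5). For $\kappa=n$, the new estimator thus lowers the cost from $n^{3/2}$ to $n\log n$.
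4. Along variable metric paths, the trade-off between samples and accuracy in item 1 is optimal among all estimators, including its logarithm (Theorem 6).

Nested reference points were introduced for nonconvex problems by Zhou, Xu and Gu [13]. A binary tree with geometric batch sizes was used for private Frank-Wolfe methods by Asi et al. [14]. We borrow this architecture and place the reference points at block averages. What is new is the convex analysis, which controls all scales together through an inequality of Hilbert type, and the lower bounds.

Section II describes the method and Section III proves its convergence. Section IV compares it with other estimators by means of lower bounds. Section V concludes, and the longer proofs are in the appendices.

## II. The VM-mDRG method

Fix a loop length $m\ge1$, an integer $b\ge1$ and sampling probabilities $q_1,\dots,q_n>0$. Put $J=\lfloor\log_2m\rfloor+1$. For $0\le j\le J$, the *blocks of level $j$* are the sets $\{(r-1)2^j+1,\dots,r2^j\}$, $r\ge1$. The reference point $a_t^j$ is the mean of the iterates over the last block of level $j$ that is complete at time $t$. If $t<2^j$, we set $a_t^j=w_1$. Thus $a_t^0=w_t$ and $a_t^J=w_1$ for $1\le t\le m$, and
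$$\nabla F(w_t)=\nabla F(w_1)+\sum_{j=0}^{J-1}\big[\nabla F(a_t^j)-\nabla F(a_t^{j+1})\big].\tag{3}$$
The $j$-th bracket changes only when $2^j$ divides $t$, and it is estimated only at those times. This gives the variable metric mini-batch dyadic recursive gradient method.

---

**Algorithm 1:** VM-mDRG$(\tilde w^0,m,b)$

**Input:** $\tilde w^0\in\mathrm{dom}(R)$. **For** $k=0,\dots,K-1$:

1. Set $w_0=\tilde w^k$ and $v_0=\nabla F(w_0)$. Choose $U_0$ and compute $w_1$ by (2).
2. Compute $\nabla F(w_1)$ and set $c^0=\dots=c^{J-1}=0$.
3. **For** $t=1,\dots,m$:
   - (a) For each $j<J$ such that $2^j$ divides $t$, let $N=bm$ if $t=2^j$, and $N=b2^j$ otherwise. Draw fresh independent indices $i_1,\dots,i_N$ from $q$ and set
   $$c^j=\frac1N\sum_{l=1}^N\frac{\nabla f_{i_l}(a_t^j)-\nabla f_{i_l}(a_t^{j+1})}{nq_{i_l}}.$$
   - (b) Set $v_t=\nabla F(w_1)+\sum_{j<J}c^j$.
   - (c) Choose $U_t$ and compute $w_{t+1}$ by (2).
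4. Set $\tilde w^{k+1}=w_{m+1}$.

**Output:** $\tilde w^K$, and a point $w_a$ drawn uniformly from the iterates $w_1,\dots,w_{m+1}$ of all outer loops.

---

Each level draws at most $2bm$ indices per outer loop. An outer loop therefore costs at most
$$2n+4bmJ\tag{4}$$
component gradients, and the estimator stores $O(J)$ vectors.

The rule for $U_t$ is left open. It may use the whole history, including $v_t$. For instance, the diagonal Barzilai-Borwein metric of [1] may be recomputed at every inner step from noisy secant pairs and clipped to a fixed interval.

The batch sizes come from the following observation. Over $r$ steps of comparable length, smoothness bounds the variance of a gradient difference by a multiple of $\|w_{t+r}-w_t\|^2$, which grows like $r^2$. Convexity bounds it by a multiple of $(p_{t+r}-p_t)^T(w_{t+r}-w_t)$, which grows only like $r$. A batch of size proportional to $r$, renewed every $r$ steps, is then enough.

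## III. Convergence analysis

The first two assumptions are in force throughout, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** The function $R$ is proper, closed and convex.

**Assumption 2.** Each $f_i$ is convex and $L_i$-smooth on $\mathbb R^d$.

Let $L_\Omega=\max_iL_i/(nq_i)$, and let $L\le L_\Omega$ be the smoothness constant of $F$. Define
$$\rho(x,y)^2=\sum_{i=1}^nq_i\Big\|\frac{\nabla f_i(x)-\nabla f_i(y)}{nq_i}\Big\|^2 .$$
Being a weighted $\ell_2$ distance, $\rho$ satisfies the triangle inequality. The next bound is standard, see [3].

**Lemma 1.** If $p\in\partial P(y)$, then $\rho(x,y)^2\le2L_\Omega[P(x)-P(y)-p^T(x-y)]$ for all $x$.

*Proof.* By [15, Theorem 2.1.5],
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L_i[f_i(x)-f_i(y)-\nabla f_i(y)^T(x-y)].$$
Summing gives $\rho(x,y)^2\le2L_\Omega[F(x)-F(y)-\nabla F(y)^T(x-y)]$. The claim follows because $p-\nabla F(y)\in\partial R(y)$. ∎

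The following lemma is a variant of Hilbert's inequality [16].

**Lemma 2.** Suppose that $(p_t-p_s)^T(w_t-w_s)\ge0$ for all $1\le s,t\le m$, and let
$$\mathcal A=\Big(\sum_{t=1}^m\|p_t\|^2\Big)^{1/2}\Big(\sum_{t=1}^{m-1}\|w_{t+1}-w_t\|^2\Big)^{1/2}.$$
Then
$$\sum_{1\le s<t\le m}\frac{(p_t-p_s)^T(w_t-w_s)}{(t-s)^2}\le\pi\mathcal A .$$

*Proof.* See Appendix A. ∎

We can now prove the main estimate. It does not assume that the points come from (2).

**Theorem 1.** Let $w_1,\dots,w_m$ be square integrable random points, where $w_t$ may depend on everything that precedes the samples of step $t$. Let $p_t\in\partial P(w_t)$, let $v_t$ be computed by steps 2, 3(a) and 3(b) of Algorithm 1, and put $\delta_t=v_t-\nabla F(w_t)$. Then
$$\sum_{t=1}^m\mathbb E\|\delta_t\|^2\le\frac{110L_\Omega}{b}\,\mathbb E[\mathcal A].$$

*Proof.* Each computation of $c^j$ takes place at the end $\tau$ of a block $I\subseteq\{1,\dots,m\}$ of level $j$. Let $\xi_I$ be its error as an estimate of the $j$-th bracket in (3), and let $\rho_I=\rho(a_\tau^j,a_\tau^{j+1})$.

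In the order in which they are drawn, the $\xi_I$ are martingale differences, and $\mathbb E\|\xi_I\|^2\le\mathbb E[\rho_I^2]/N$. By (3), $\delta_t$ is the sum of the $\xi_I$ over a deterministic set of blocks. A block $I$ belongs to this set for at most $|I|$ values of $t$. Orthogonality gives
$$\sum_{t=1}^m\mathbb E\|\delta_t\|^2\le\frac1b\,\mathbb E\Big[\sum_{I\not\ni1}\rho_I^2+\sum_{I\ni1}\frac{|I|}m\rho_I^2\Big].\tag{5}$$
We bound the bracket for each realization.

Let $B_{st}=P(w_s)-P(w_t)-p_t^T(w_s-w_t)\ge0$, so that $B_{st}+B_{ts}=(p_t-p_s)^T(w_t-w_s)$. Write $\bar w_S$ for the mean of the iterates over a set $S$. Lemma 1 and Jensen's inequality give
$$\rho(\bar w_S,w_t)^2\le\frac{2L_\Omega}{|S|}\sum_{s\in S}B_{st}.$$
We have $a_\tau^j=\bar w_I$ and $a_\tau^{j+1}=\bar w_{I'}$ for a set $I'$. If $1\in I$, then $I'=\{1\}$. Otherwise $I'$ is a block of level $j+1$ that contains $I$ or immediately precedes it. Applying the triangle inequality through $w_t$ and averaging over $t\in I$, we get
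$$\rho_I^2\le4L_\Omega\Big[\frac1{|I|^2}\sum_{s,t\in I}B_{st}+\frac1{|I||I'|}\sum_{s\in I',\,t\in I}B_{st}\Big].\tag{6}$$

Insert (6) in (5), and set aside the second sum in (6) for the blocks containing $1$. Fix $s\ne t$ and let $r=|s-t|$. The index $t$ lies in at most one block of each level. A block of level $j$ contributes $B_{st}$ to the first sum only if $r<2^j$, and to the second only if $r<3\cdot2^j$. The total coefficient of $B_{st}$ is therefore at most
$$4L_\Omega\Big[\sum_{j:\,2^j>r}4^{-j}+\frac12\sum_{j:\,3\cdot2^j>r}4^{-j}\Big]\le\frac{4L_\Omega}{r^2}\Big(\frac43+6\Big)=\frac{88L_\Omega}{3r^2}.$$
By Lemma 2, these terms add up to at most $\frac{88\pi}3L_\Omega\mathcal A$.

It remains to bound the terms set aside. We have $B_{1t}=P(w_1)-P(w_t)+p_t^T(w_t-w_1)$. Convexity and the Cauchy-Schwarz inequality give, for $I\ni1$,
$$P(w_1)-P(w_t)\le\sum_{s<t}p_s^T(w_s-w_{s+1})\le\mathcal A,\qquad\frac1{|I|}\sum_{t\in I}\|p_t\|\,\|w_t-w_1\|\le\mathcal A .$$
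Since $\sum_{I\ni1}|I|<2m$, these terms contribute at most $16L_\Omega\mathcal A$. Finally, $\frac{88\pi}3+16<110$. ∎

We now return to (2). No relation between successive metrics is required.

**Assumption 3.** There are constants $\alpha>0$ and $\bar\alpha=\chi\alpha$ such that every $U_t$ is symmetric, $\alpha I\preceq U_t\preceq\bar\alpha I$, and
$$\|\nabla F(w_{t+1})-\nabla F(w_t)\|_{U_t}\le\tfrac12\|w_{t+1}-w_t\|_{U_t^{-1}}.\tag{7}$$

Condition (7) is automatic when $\bar\alpha\le1/(2L)$. It also admits much larger metrics, since it holds whenever $\nabla^2F\preceq\frac12U_t^{-1}$ along the step.

Let $g_t=U_t^{-1}(w_t-w_{t+1})$. The optimality condition for (2) is $g_t-v_t\in\partial R(w_{t+1})$, and hence
$$p_{t+1}:=\nabla F(w_{t+1})+g_t-v_t\in\partial P(w_{t+1}).$$
Below, $\mathbb E_k$ denotes expectation given the history up to $\tilde w^k$. Given that history, the iterates of the loop are bounded, so all these expectations are finite.

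**Theorem 2.** Suppose that Assumption 3 holds and $b\ge312\sqrt\chi\,\bar\alpha L_\Omega$. In the $k$-th outer loop, let
$$\mathcal E=\sum_{t=0}^m\Big(\tfrac12\|p_{t+1}\|_{U_t}^2+\tfrac14\|g_t\|_{U_t}^2\Big).$$
Then, for every $m$,
$$\bar\alpha\sum_{t=1}^m\mathbb E_k\|\delta_t\|^2\le\tfrac12\mathbb E_k[\mathcal E]\le P(\tilde w^k)-\mathbb E_kP(\tilde w^{k+1}).\tag{8}$$

*Proof.* We have $p_{t+1}-g_t=\nabla F(w_{t+1})-\nabla F(w_t)-\delta_t$, with $\delta_0=0$. By (7),
$$\|p_{t+1}-g_t\|_{U_t}^2\le\tfrac12\|g_t\|_{U_t}^2+2\bar\alpha\|\delta_t\|^2.$$
The subgradient inequality and polarization then give
$$P(w_t)-P(w_{t+1})\ge p_{t+1}^TU_tg_t\ge\tfrac12\|p_{t+1}\|_{U_t}^2+\tfrac14\|g_t\|_{U_t}^2-\bar\alpha\|\delta_t\|^2.\tag{9}$$
Next, $\|p_{t+1}\|_{U_t}^2\ge\alpha\|p_{t+1}\|^2$ and $\|g_t\|_{U_t}^2\ge\|w_{t+1}-w_t\|^2/\bar\alpha$. The arithmetic-geometric mean inequality yields $\mathcal A\le\sqrt{2\chi}\,\mathcal E$. Since $220\sqrt2<312$, Theorem 1 gives the first inequality in (8). Summing (9) gives the second. ∎

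With exact gradients, (9) guarantees the decrease $\mathcal E$. VM-mDRG retains half of it in expectation, measured in the metrics actually used.

The algorithm also commutes with linear changes of variables. For any fixed $H\succ0$, our results therefore remain valid when $\alpha H^{-1}\preceq U_t\preceq\bar\alpha H^{-1}$ and all constants are measured in $\|\cdot\|_H$. So $\chi$ need only bound how much the metrics differ from each other. Each of them may be badly conditioned.

### A. VM-mDRG for strongly convex functions and under quadratic growth

Suppose that the solution set $\mathcal W_*$ is nonempty, with optimal value $P_*$, and that
$$P(w)-P_*\ge\frac\nu2\,\mathrm{dist}(w,\mathcal W_*)^2\quad\text{for all }w.\tag{10}$$
A $\nu$-strongly convex $P$ satisfies (10). Decreasing $\nu$ if necessary, we assume that $\kappa=L_\Omega/\nu\ge1$.

**Theorem 3.** Assume (10) and the conditions of Theorem 2, and let $\theta=\alpha\nu(m+1)/8$. Then
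$$\mathbb E_k[P(\tilde w^{k+1})-P_*]\le\frac{1+\theta}{1+2\theta}\,[P(\tilde w^k)-P_*].$$
In particular, take $b=1$, $\bar\alpha=1/(312\sqrt\chi L_\Omega)$ and $m=\min\{n,\lceil8/(\alpha\nu)\rceil\}$. For every rule that produces symmetric metrics with $\alpha I\preceq U_t\preceq\bar\alpha I$, the expected gap is reduced by a factor $\varepsilon\le\frac12$ within
$$O\big((n+\chi^{3/2}\kappa\log(2n))\log(1/\varepsilon)\big)$$
component gradients.

*Proof.* Convexity and (10) give $P(w_t)-P_*\le\|p_t\|\sqrt{2(P(w_t)-P_*)/\nu}$, that is, $\|p_t\|^2\ge\frac\nu2(P(w_t)-P_*)$. Let $h_t=\mathbb E_k[P(w_t)-P_*]$. By (8),
$$h_0-h_{m+1}\ge\frac{\alpha\nu}8\sum_{t=1}^{m+1}h_t.$$
Summing (9) from $t$ to $m$ and using (8) again gives $h_{m+1}\le h_t+(h_0-h_{m+1})$. Hence $h_0-h_{m+1}\ge\theta(2h_{m+1}-h_0)$, which is the first claim.

It follows that $\lceil(2+1/\theta)\log(1/\varepsilon)\rceil$ outer loops suffice. With the stated parameters, (7) holds and $1/(\alpha\nu)=312\chi^{3/2}\kappa$. If $m=\lceil8/(\alpha\nu)\rceil$, then $\theta\ge1$ and (4) gives the bound. Otherwise $m=n$ and $\theta\le2$. There are then $O(\log(1/\varepsilon)/(\alpha\nu n))$ loops, each of cost $O(n\log(2n))$. ∎

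### B. VM-mDRG for convex functions

**Theorem 4.** Assume the conditions of Theorem 2 and $\Delta=P(\tilde w^0)-\inf P<\infty$. For all $m$ and $K$,
$$\mathbb E\big[\mathrm{dist}(0,\partial P(w_a))^2\big]\le\frac{4\Delta}{\alpha K(m+1)}.$$
The left side can be made at most $\varepsilon^2$ with $O(n+\chi^{3/2}L_\Omega\Delta\,\varepsilon^{-2}\log(2n))$ component gradients.

*Proof.* Sum the second inequality of (8) over $k$ and use $\frac12\mathcal E\ge\frac\alpha4\sum_{t=1}^{m+1}\|p_t\|^2$. For the complexity, we may assume $\Delta>0$. Take $b$ and $\bar\alpha$ as in Theorem 3, let $T=\lceil4\Delta/(\alpha\varepsilon^2)\rceil$, $m=\min\{n,T\}$ and $K=\lceil T/m\rceil$, and apply (4). ∎

In particular, a single outer loop reaches any accuracy. A bound of this kind is asserted for SARAH in [1, Theorem 5], but it fails for long loops.

To see this, take $d=1$, $n=2$, $f_1(w)=w^2$, $f_2=R=0$, uniform sampling, $b=1$, $U=1/6$ and a nonzero starting point. The SARAH estimate tends to zero in mean square, while its error is a nonconstant martingale. Hence $\mathbb E|F'(w_t)|^2$ does not tend to zero. The variance bounds in [1, Lemmas 9 and 10] omit this accumulated error. None of our proofs uses the results of [1].

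## IV. Comparison with other estimators

The comparisons in this section are worst-case lower bounds, and $R=0$ throughout.

### A. Comparison with SARAH and SVRG

Consider outer loops that start with $w_0=\tilde w^k$ and $v_0=\nabla F(w_0)$, apply (2) for $t=0,\dots,m$, and set $\tilde w^{k+1}=w_{m+1}$. For $t\ge1$, let $f_{I_t}$ be the mean of $b$ components drawn uniformly and independently. The two classical estimators are
$$v_t=\nabla f_{I_t}(w_t)-\nabla f_{I_t}(w_{t-1})+v_{t-1}\quad\text{(SARAH)},$$
$$v_t=\nabla f_{I_t}(w_t)-\nabla f_{I_t}(w_0)+v_0\quad\text{(SVRG)}.$$
A loop costs at least $n+bm$ component gradients. We call the metrics *predictable* if $U_t$ is chosen before $I_t$ is drawn.

**Lemma 3.** Let $0<\omega<1$, $C=10^{11}/\omega^2$ and $0<\eta\le1$. Suppose that $D\ge Cb/\eta$ is a power of two, $2D$ divides $n$, and $m\ge2\lceil D/\eta\rceil$. For each of the two estimators there are $n$ convex $2$-smooth quadratics with mean
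$$F(x,z)=\frac{\|x\|^2}{2D}+\frac{z^2}2,$$
a starting point, and predictable symmetric metrics with $\|U_t-\eta I\|\le\omega\eta$, such that $\mathbb EF(\tilde w^k)\ge2^kF(\tilde w^0)>0$ for all $k$.

*Proof.* See Appendix B. ∎

**Theorem 5.** For every $\chi>1$ there is $c>0$ with the following property. Let $n$ be a power of two, $\kappa\ge2$, $\alpha>0$ and $b,m\ge1$. For each of the two estimators there are convex $2$-smooth quadratics with a $(2/\kappa)$-strongly convex mean, a starting point, and predictable metrics $\alpha I\preceq U_t\preceq\chi\alpha I$, such that no outer iterate halves the initial gap in expectation before $c(n+\sqrt n\,\kappa)$ component gradients have been evaluated.

*Proof.* Let $\eta=(1+\chi)\alpha/2$ and $\omega=(\chi-1)/(\chi+1)$. If $\eta>1$, the method diverges for $f_i(w)=w^2$ and $U_t=\eta$. So let $\eta\le1$, and let $D$ be the power of two in $[Cb/\eta,2Cb/\eta)$. If $2D\le\min\{n,\kappa\}$ and $m\ge2\lceil D/\eta\rceil$, then Lemma 3 applies and the gap is never halved.

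In the remaining cases take $f_i(w)=w^2/\kappa$ and $U_t=\eta$. Halving the gap takes at least $\kappa/(8\eta)$ steps. The cost is thus at least $n$, and also at least
$$\frac{(n+bm)\kappa}{16\eta m}.\tag{11}$$
If $2D>\min\{n,\kappa\}$, then $b/\eta>\min\{n,\kappa\}/(4C)$, so (11) exceeds $\kappa\min\{n,\kappa\}/(64C)$. This suffices because $n+\kappa\min\{n,\kappa\}\ge\sqrt n\,\kappa$.

If $m<2\lceil D/\eta\rceil$, then $\eta^2m<8Cb$. Using $n+bm\ge2\sqrt{nbm}$, we find that (11) exceeds $\sqrt n\,\kappa/(8\sqrt{8C})$. ∎

For SARAH this order is exact. Its error satisfies $\mathbb E\|\delta_t\|^2\le\frac{L_\Omega^2}b\sum_{s<t}\mathbb E\|w_{s+1}-w_s\|^2$, so (8) holds for $b=m=\lceil\sqrt n\rceil$ and $\bar\alpha=1/(3L_\Omega)$. The proof of Theorem 3 then gives $O(n+\chi\sqrt n\,\kappa)$ per halving.

### B. Comparison with arbitrary estimators

Let the components be $1$-smooth, and consider a path
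$$w_{t+1}=w_t-U_t\nabla F(w_t),\qquad\tfrac1{2\chi}I\preceq U_t\preceq\tfrac12I.\tag{12}$$
Along such a path, $\mathcal A\le\frac12\sum_t\|\nabla F(w_t)\|^2$. Suppose we are given $\nabla F(w_1)$ and a budget of $N$ component gradients. Use uniform sampling with $b=\lfloor N/(4mJ)\rfloor$, or output zero if $b=0$. For $m\ge2$, Theorem 1 yields
$$\sum_t\mathbb E\|v_t-\nabla F(w_t)\|^2\le O\Big(\min\Big\{1,\frac{m\log m}N\Big\}\Big)\sum_t\|\nabla F(w_t)\|^2 .$$
No procedure does better, even one that is nonlinear, has unlimited memory and knows the path in advance.

**Theorem 6.** For every $\chi>1$ there is $c>0$ with the following property. Let $m\ge3$, $N\ge1$ and $n\ge\max\{m,2N\}$. There are fixed points $w_1,\dots,w_m$ and a distribution on sums of $n$ convex $1$-smooth functions such that:

1. For every sum in the support, the points satisfy (12) with suitable symmetric $U_t$.
2. Suppose that a randomized procedure receives the points and $\nabla F(w_1)$, and makes $N$ adaptive queries $(i,w)\mapsto(f_i(w),\nabla f_i(w))$. Then, with probability at least $\frac12$, its outputs satisfy
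$$\sum_{t=1}^m\|v_t-\nabla F(w_t)\|^2\ge c\min\Big\{1,\frac{m\log m}N\Big\}\sum_{t=1}^m\|\nabla F(w_t)\|^2 .$$

*Proof.* See Appendix C. ∎

## V. Conclusion

Allowing a bounded metric to change inside the inner loop raises the worst-case cost of SARAH and SVRG from $n+\kappa$ to at least $n+\sqrt n\,\kappa$. A dyadic estimator with averaged reference points brings it back to $n+\kappa\log n$ for every update rule. Its error bound holds along arbitrary paths, so it can be used with other first-order iterations as well.

The logarithm is necessary for estimating the gradients along variable metric paths. We have not shown that it is necessary for minimization alone, and we have not optimized the constants or the power of $\chi$.

## Appendix A: Proof of Lemma 2

Extend both sequences by $w_{2m+1-t}=w_t$ and $p_{2m+1-t}=p_t$, and then periodically with period $2m$. Let
$$S=\sum_{t=1}^{2m}\sum_{r\ge1}\frac{(p_{t+r}-p_t)^T(w_{t+r}-w_t)}{r^2}.$$
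All terms are nonnegative. Each term of the sum in the lemma appears once directly and once reflected, so that sum is at most $S/2$.

Let $\hat p$ and $\hat w$ be the unitary discrete Fourier transforms, indexed by frequencies $\vartheta\in[0,2\pi)$. Parseval's identity gives $S=\sum_\vartheta\phi(\vartheta)\,\mathrm{Re}\langle\hat p(\vartheta),\hat w(\vartheta)\rangle$, where
$$\phi(\vartheta)=\sum_{r\ge1}\frac{2-2\cos r\vartheta}{r^2}=\frac{\vartheta(2\pi-\vartheta)}2\le2\pi\sin\frac\vartheta2=\pi|e^{i\vartheta}-1|.$$
Here we used $\sin u\ge u(\pi-u)/\pi$ on $[0,\pi]$. This follows from $\sin u\ge u-u^3/6$ on $[0,\pi/2]$ and symmetry. By the Cauchy-Schwarz inequality and Parseval's identity,
$$S\le\pi\Big(\sum_{t=1}^{2m}\|p_t\|^2\Big)^{1/2}\Big(\sum_{t=1}^{2m}\|w_{t+1}-w_t\|^2\Big)^{1/2}=2\pi\mathcal A.\qquad∎$$

## Appendix B: Proof of Lemma 3

Let $\lambda=\eta/D\le\frac1{10}$ and $\tau=\lceil1/\lambda\rceil$. Then $\tau\le2/\lambda$ and $\frac14\le(1-\lambda)^\tau\le\frac12$.

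We analyze one outer loop from an arbitrary point $w_0=(x_0,z_0)$. We show that $\mathbb E\|x_{m+1}\|^2\ge2\|x_0\|^2$ for SARAH and $\mathbb E\|x_{m+1}\|\ge2\|x_0\|$ for SVRG. The lemma then follows by starting the first loop with $z=0$ and $x\ne0$.

Both claims are trivial if $x_0=0$, so by homogeneity let $\|x_0\|=1$. Put $u=(x_0,0)$ and $e=(0,1)$.

### 1) SARAH

Let $x\in\mathbb R^D$. Use equally many copies of the functions $\frac12(z+sx_j)^2$, where $1\le j\le D$ and $s=\pm1$. Take
$$U_t=\eta\big(I+\omega\sigma_t(ue^T+eu^T)\big),\qquad\sigma_t\in\{\pm1\}.$$
The signs are fixed at the start of the loop by running (2) with exact gradients. If $\gamma_t$ and $\zeta_t$ are the components of the gradient along $u$ and $e$ in that run, choose $\sigma_t$ with $\sigma_t\gamma_t\zeta_t\ge0$. By linearity, the exact run is the mean of the stochastic one. Writing $d_t=U_tv_t$, we get
$$\beta_t:=|\mathbb E\,e^Td_t|=\eta(|\zeta_t|+\omega|\gamma_t|),\qquad|\gamma_{t+1}-\gamma_t|=\frac\eta D(|\gamma_t|+\omega|\zeta_t|)\le\frac{\beta_t}{\omega D}.$$

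We claim that $\sum_{t<\tau}\beta_t\ge\omega/2$. Otherwise, since $\gamma_0=1/D$, we would have $\gamma_t>1/(2D)$ for all $t<\tau$. This gives $\sum_{t<\tau}\beta_t>\tau\eta\omega/(2D)\ge\omega/2$, a contradiction. Consequently,
$$\sum_{t<\tau}\beta_t^2\ge\frac{\omega^2}{4\tau}\ge\frac{\omega^2\eta}{8D}.$$

Let $Q$ be the orthogonal projector onto $\{u,e\}^\perp$, and let $\xi_{t+1}=(\nabla^2F-\nabla^2f_{I_{t+1}})d_t$. Then $Qw_0=Qv_0=0$ and $Qv_{t+1}=(1-\lambda)Qv_t+Q\xi_{t+1}$. Hence
$$Qw_{m+1}=-D\sum_{t=1}^m\big(1-(1-\lambda)^{m+1-t}\big)Q\xi_t .$$
The $\xi_t$ are martingale differences, and the factor in parentheses is at least $\frac12$ for $t\le\tau$.

For one sample $(j,s)$, the $x$-part of its Hessian times $d_t$ is $((d_t)_j+s\,e^Td_t)$ times the $j$-th coordinate vector. After applying $Q$, the sign $s$ alone contributes the variance $(1-1/D)(e^Td_t)^2$. Thus $\mathbb E\|Q\xi_{t+1}\|^2\ge\beta_t^2/(2b)$, and
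$$\mathbb E\|x_{m+1}\|^2\ge\frac{D^2}4\cdot\frac1{2b}\cdot\frac{\omega^2\eta}{8D}=\frac{\omega^2\eta D}{64b}\ge2.$$

### 2) SVRG

Let $x\in\mathbb R^2$. Use equally many copies of
$$\frac{z^2}2+\frac{z\,s^Tx}{\sqrt{2D}}+\frac{\|x\|^2}{2D},\qquad s\in\{\pm1\}^2 .$$
Their Hessians have the eigenvalues $0$, $1/D$ and $1+1/D$. Let $\xi_t$ be the mean of the $b$ sampled vectors $s$, divided by $\sqrt{2D}$. Then
$$v_t=\big(x_t/D+(z_t-z_0)\xi_t,\ \ z_t+\xi_t^T(x_t-x_0)\big).$$
This also holds for $t=0$ with a dummy sample.

Let $x^\perp$ be a unit vector orthogonal to $x_0$, and let $u'=(x^\perp,0)$. Take
$$U_t=\eta\big(I-\omega\sigma_t(u'e^T+eu'^T)\big),\qquad\sigma_t=\mathrm{sign}(z_t).$$
Put $a_t=x_0^Tx_t$ and $y_t=(x^\perp)^Tx_t$, and let $\mathbb E_t$ average over $\xi_t$. Then
$$a_{t+1}=(1-\lambda)a_t-\eta(z_t-z_0)x_0^T\xi_t,\qquad\mathbb E_ty_{t+1}=(1-\lambda)y_t+\eta\omega|z_t|,$$
$$z_{t+1}=\bar z_t-\eta\,\xi_t^Th_t,$$
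where
$$\bar z_t=(1-\eta)z_t+\eta\omega\sigma_ty_t/D,\qquad h_t=x_t-x_0-\omega\sigma_t(z_t-z_0)x^\perp .$$
Note that $\|h_t\|\ge|1-a_t|$. We suppose that $\mathbb E|y_{m+1}|\le2$ and derive a contradiction. Let $\mathcal T=\{m+1-\tau,\dots,m\}$.

*Step 1: $z_t$ is small on average.* The sequence $(1-\lambda)^{-t}y_t$ is a submartingale starting at zero, and so is its positive part. Moreover,
$$\mathbb Ey_t=\eta\omega\sum_{l<t}(1-\lambda)^{t-1-l}\,\mathbb E|z_l|.\tag{13}$$
It follows that
$$0\le\mathbb Ey_t\le8\ \text{ and }\ \mathbb E|y_t|\le16\quad(t\in\mathcal T),\qquad\sum_{t\in\mathcal T}\mathbb E|z_t|\le\frac8{\eta\omega}.\tag{14}$$

*Step 2: the noise in $z_t$ stays large.* Unrolling the recursion for $a_t$ gives three terms. The first is $(1-\lambda)^t$, which is at most $\frac12$ on $\mathcal T$. The second is $z_0$ times a symmetric random variable. The third is
$$-\eta\sum_{l<t}(1-\lambda)^{t-1-l}z_l\,x_0^T\xi_l .$$
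By (13) and (14), its mean absolute value is at most $8/(\omega\sqrt{2bD})\le\frac1{16}$. Markov's inequality gives $\Pr(a_t\le\frac34)\ge\frac14$. Hence $\Pr(\|h_t\|\ge\frac14)\ge\frac14$ for $t\in\mathcal T$.

*Step 3: these two facts are incompatible.* Let $\theta=\sqrt{\eta/(bD)}$. Define $\varphi(z)=z^2/(4\theta)$ for $|z|\le2\theta$, and $\varphi(z)=|z|-\theta$ otherwise. This function is convex and $1$-Lipschitz, and $0\le\varphi(z)\le|z|$.

If $\|h\|=\frac14$, the Rademacher sum $X=-\eta\xi_t^Th$ satisfies $\mathbb EX^2=\eta\theta^2/32$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Therefore
$$\mathbb E[X^2;\,|X|\le\theta]\ge\mathbb EX^2-\mathbb EX^4/\theta^2\ge\eta\theta^2/64.$$
For $|\bar z|\le\theta$ this yields $\mathbb E\varphi(\bar z+X)\ge\varphi(\bar z)+\eta\theta/256$. By convexity, the same bound holds whenever $\|h\|\ge\frac14$, and $\mathbb E\varphi(\bar z+X)\ge\varphi(\bar z)$ holds always.

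For $t\in\mathcal T$ let $r_t=\mathbb E|z_t|+16/D$. Then $\mathbb E|\bar z_t|\le r_t$ and $\mathbb E|\bar z_t-z_t|\le\eta r_t$. With Step 2 and Markov's inequality,
$$\mathbb E\varphi(z_{t+1})-\mathbb E\varphi(z_t)\ge\frac{\eta\theta}{256}\Big(\frac14-\frac{r_t}\theta\Big)-\eta r_t\ge\frac{\eta\theta}{1024}-2\eta r_t .$$
By (14), some $T$ in the second half of $\mathcal T$ has $\mathbb E|z_T|\le16/(\eta\omega\tau)\le16/\omega$. It has at least $\tau/3$ predecessors in $\mathcal T$. Summing over them and using $D\le\eta\tau\le2D$, we obtain
$$\frac{16}\omega\ge\frac{D\theta}{3072}-\frac{16}\omega-64 .$$
This is impossible, because $D\theta=\sqrt{\eta D/b}\ge\sqrt C>3072\cdot96/\omega$. Hence $\mathbb E\|x_{m+1}\|\ge\mathbb E|y_{m+1}|>2$. ∎

## Appendix C: Proof of Theorem 6

*The functions.* Let $r=\lfloor(m-1)/2\rfloor$ and $H=\sum_{l=1}^r1/l\ge\frac12\log m$. Let $\Lambda$ be the diagonal matrix of order $2r$ in which each $\lambda_l=l/m$ appears twice.

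For a large integer $M$, let $G_0,Z_1,\dots,Z_n$ be independent $M\times2r$ matrices with independent rows. The rows of $G_0$ have law $\mathcal N(0,\Lambda/M)$, and those of $Z_i$ have law $\mathcal N(0,I/M)$. Put $G_i=G_0+Z_i$ and $\bar G=\frac1n\sum_{i=1}^nG_i$. For $w=(u,x,z)\in\mathbb R\times\mathbb R^{2r}\times\mathbb R^M$, define
$$f_i(w)=\gamma u+\tfrac14\big(x^T\Lambda x+\|z\|^2+z^TG_i\Lambda^{1/2}x\big),\qquad\gamma=\frac{28\chi}{\chi-1}.$$
As $M\to\infty$, we have $G_i^TG_i\to\Lambda+I$ and $\bar G^T\bar G\to\Lambda+I/n\preceq2\Lambda$ in probability. So the event
$$\mathcal G=\{\|G_i\|\le2\text{ for }1\le i\le n,\ \ \bar G^T\bar G\preceq3\Lambda\}$$
has probability tending to one. On $\mathcal G$, every $f_i$ is convex and $1$-smooth.

*The path.* Let the $l$-th pair of coordinates of $\hat x_t$ be
$$\frac1{\lambda_l\sqrt{lH}}\big(\cos2\pi\lambda_lt,\ \sin2\pi\lambda_lt\big).$$
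Then $\|\Lambda\hat x_t\|=1$ and $\|\hat x_{t+1}-\hat x_t\|\le2\pi$. Let $\eta=(\chi+1)/(4\chi)$, and set
$$x_t=\hat x_t-\hat x_1,\qquad y_t=\Lambda^{1/2}x_t,\qquad w_t=(-\eta\gamma t,\ x_t,\ 0).$$
We have $\nabla F(w_t)=(\gamma,\frac12\Lambda x_t,\frac14\bar Gy_t)$. In particular, $\nabla F(w_1)$ carries no information. On $\mathcal G$,
$$\gamma^2\le\|\nabla F(w_t)\|^2\le\gamma^2+2,\qquad\|w_t-w_{t+1}-\eta\nabla F(w_t)\|\le7\le\frac{\chi-1}{4\chi}\|\nabla F(w_t)\|.$$
A multiple $E_t$ of a reflection, with $\|E_t\|\le(\chi-1)/(4\chi)$, therefore maps $\nabla F(w_t)$ to $w_t-w_{t+1}-\eta\nabla F(w_t)$. Then $U_t=\eta I+E_t$ satisfies (12).

Since $\sum_t\hat x_t=0$ and the Fourier modes are orthogonal,
$$S:=\sum_{t=1}^my_ty_t^T\succeq S_0,$$
where $S_0$ is diagonal and each entry $m^2/(2l^2H)$ appears twice. Thus $\mathrm{tr}\,S_0^{1/2}=m\sqrt{2H}$. Also $\mathrm{tr}\,\Lambda^{-1}=2mH$.

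*The information in the queries.* Fix the internal randomness of the procedure, and work under the unconditioned Gaussian law. A query $(i,w)$ reveals no more than $G_i\Lambda^{1/2}x$ and $G_i^Tz$, and we give both to the procedure. Each query is determined by the earlier answers. By induction, the law of the matrices given the transcript is the Gaussian law conditioned on these linear observations, with the query vectors treated as fixed.

Let $\Pi_i$ be the orthogonal projector onto the span of the vectors $\Lambda^{1/2}x$ queried for component $i$. Let $\Pi=\sum_i\Pi_i$. Then $\mathrm{tr}\,\Pi\le N$, and so $\Pi\preceq\frac n2I$.

Choose $M-N$ orthonormal vectors $o$ orthogonal to all queried $z$. By rotation invariance, the tuples $(G_0^To,\dots,G_n^To)$ are conditionally independent. Each is conditioned only on the values $\Pi_iG_i^To$, $1\le i\le n$. Hence $\sqrt M\,G_0^To$ has conditional covariance $\Sigma=(\Lambda^{-1}+\Pi)^{-1}$.

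Given also $G_0^To$, the mean of $\bar G^To$ is $(I-\Pi/n)G_0^To$ plus a known vector. The conditional covariance $V$ of $\sqrt M\,\bar G^To$ therefore satisfies
$$V\succeq(I-\Pi/n)\,\Sigma\,(I-\Pi/n).$$
We now use a trace-norm argument of the kind used for continual counting in [17]. By the Cauchy-Schwarz inequality for the Frobenius inner product,
$$\tfrac12\,\mathrm{tr}\,S_0^{1/2}\le\mathrm{tr}\big(S_0^{1/2}(I-\Pi/n)\big)\le\sqrt{\mathrm{tr}(SV)\,\mathrm{tr}\,\Sigma^{-1}}.$$
This gives
$$\mathrm{tr}(SV)\ge\frac{m^2H}{2(2mH+N)}.$$

*The error.* Let $v_t^z$ be the $z$-part of $v_t$. Then
$$16\sum_t\|v_t-\nabla F(w_t)\|^2\ge Y:=\sum_o\sum_t\big(o^T\bar Gy_t-4o^Tv_t^z\big)^2 .$$
Given the transcript, $Y$ is a sum of $M-N$ independent terms $\|a+X\|^2$. In each, $a$ is fixed and $X$ is a centered Gaussian vector with $\mathbb E\|X\|^2=\mathrm{tr}(SV)/M$. Such a term has variance at most $4\,\mathbb E\|X\|^2\,\mathbb E\|a+X\|^2$. For $M\ge2N$, Chebyshev's inequality gives $Y\ge\frac14\mathrm{tr}(SV)$ with probability at least $1-16/(M-N)$.

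Take $M$ so large that $16/(M-N)+\Pr(\mathcal G^c)\le\frac12$, and condition the distribution on $\mathcal G$. With probability at least $\frac12$,
$$\frac{\sum_t\|v_t-\nabla F(w_t)\|^2}{\sum_t\|\nabla F(w_t)\|^2}\ge\frac{mH}{128(\gamma^2+2)(2mH+N)}.$$
Since $H\ge\frac12\log m$, the theorem follows. ∎
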